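# QAC⁰ Channels with Many Outputs: List Decoding and Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agnostic learner receives an arbitrary quantum channel and must describe it almost as well as the best circuit in a given class does. For $\mathsf{QAC}^0$, the known subexponential-time learners truncate the Pauli expansion of the Choi matrix, and this fails when all qubits are outputs. Dong, Ou and Yao asked whether the restriction on the number of outputs can be lifted, in particular for linear-size $\mathsf{QAC}^0$ unitaries. We show that it can, even at polynomial size.

- We give an agnostic learner for $\mathsf{QAC}^0$ channels with $n$ inputs and any number $m$ of outputs. At inverse-polynomial accuracy it runs in time $2^{\sqrt m\,\mathrm{polylog}(n)}$. It uses only copies of the Choi state, and it returns a circuit for a valid channel.
- For $m=n$, it matches the process fidelity of the best $\mathsf{QAC}^0$ unitary in time $2^{\tilde O(\sqrt n)}$, at every constant depth. The time remains subexponential at accuracy $2^{-n^{1-c}}$, for any $c>0$.
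- Both results follow from a list-decoding theorem. In the same time one can construct a list of operators whose span approximately contains Kraus operators for every $\mathsf{QAC}^0$ channel correlated with the unknown one.

The main step rebuilds a $\mathsf{QAC}^0$ channel from any bounded operator correlated with it, using depolarizing noise and multiplication by Pauli operators of weight $\tilde O(\sqrt m)$.

## 1 Introduction

The class $\mathsf{QAC}^0$ [Moo99] consists of constant-depth, polynomial-size circuits built from single-qubit gates and CZ gates of unbounded width. Its linear-size subclass is $\mathsf{QLC}^0$. A device meant to run such a circuit will in practice implement some other channel. Agnostic process tomography [WLKD25] therefore makes no assumption on the unknown channel. It asks for a hypothesis that fits the channel nearly as well as any circuit in the class.

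**Pauli concentration.** Nadimpalli, Parham, Vasconcelos and Yuen [NPVY24] showed that single-output $\mathsf{QAC}^0$ channels with few ancillas are concentrated on Pauli operators of low weight. Approximate-degree bounds then reached slightly superlinear size [ADOY25, DOY25]. OpenAI's proof that parity is not in $\mathsf{QAC}^0$ [Ope26] handled polynomial size through a localization theorem. Jeronimo [Jer26] sharpened that theorem to a polylogarithmic scale.

**Agnostic learning with few outputs.** Each of these bounds gives an agnostic learner in the style of Linial, Mansour and Nisan [LMN93]. One estimates the low-degree Pauli coefficients of the Choi matrix and outputs the truncated expansion. Dong, Ou and Yao [DOY25] did this for $\mathsf{QLC}^0$ channels with polylogarithmically many outputs. Grier, Morris and Vasconcelos [GMV26] did it for single-output $\mathsf{QAC}^0$ channels. Inserting the bound of [Jer26] gives time $2^{\tilde O(m)}$ for $m$ outputs, which is the best bound we can extract from earlier work. In all these cases the output matrix need not represent a channel, and the standard way to make it one takes exponential time [NPVY24, GMV26].

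**Many outputs.** For $m=n$, no concentration theorem can make truncation work, because even the identity channel has almost all of its Pauli weight above degree $n$. If the unknown channel is promised to be a shallow unitary, one can learn each output qubit separately and sew the pieces together [HLB+24, VH25]. Without that promise the pieces may come from different circuits, or from none. Agnostic learners for full unitaries are known for algebraic classes such as the Clifford group [DJJ+26]. The first open problem of [DOY25] asks for a subexponential-time learner with no restriction on $m$, and singles out $\mathsf{QLC}^0$ unitaries. We solve this problem for all of $\mathsf{QAC}^0$.

| Work | Object | Ancillas | Agnostic | Hypothesis | Time |
|---|---|---|---|---|---|
| [VH25] | unitary | $O(\log n)$ | no | circuit | quasi-polynomial |
| [WLKD25] | $n\to1$ | $O(\log n)$ | yes | matrix | quasi-polynomial |
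| [DOY25] | $n\to\mathrm{polylog}(n)$ | $O(n)$ | yes | matrix | $2^{\tilde O(n^{1-2^{-d}})}$ |
| [GMV26] | $n\to1$ | $\mathrm{poly}(n)$ | yes | matrix | $2^{O(n^c)}$, any $c>0$ |
| Truncation with [Jer26] | $n\to m$ | $\mathrm{poly}(n)$ | yes | matrix | $2^{\tilde O(m)}$ |
| **This work** | $n\to m$ | $\mathrm{poly}(n)$ | yes | circuit | $2^{\tilde O(\sqrt m)}$ |
| **This work** | unitary | $\mathrm{poly}(n)$ | yes | circuit | $2^{\tilde O(\sqrt n)}$ |

*Table 1. Learning depth-$d$ circuits at accuracy $1/\mathrm{poly}(n)$. The notation $\tilde O$ hides factors polylogarithmic in $n$.*

### 1.1 Our Results

Let $\mathcal J(\Phi)$ be the Choi matrix of $\Phi$, and let $\|\cdot\|_2$ be the normalized Frobenius norm used in [DOY25]. The *correlation* $\langle\Phi,\Psi\rangle\in[0,1]$ is the corresponding inner product of the Choi matrices. When $\Psi$ is unitary, it is the process fidelity.

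#### Agnostic Learning

**Theorem 1.1** (informal version of Theorem 5.1). *Given copies of the Choi state of an arbitrary $n\to m$ channel $\Phi$, one can find circuits for channels $\Psi_0$ and $\Psi_1$ such that, for every $\mathsf{QAC}^0$ channel $\Theta$ within given depth and size bounds,*

$$\langle\Phi,\Psi_0\rangle\ge\langle\Phi,\Theta\rangle-\varepsilon,\qquad \|\mathcal J(\Phi)-\mathcal J(\Psi_1)\|_2\le\|\mathcal J(\Phi)-\mathcal J(\Theta)\|_2+\varepsilon .$$

*The running time is $\exp\big(\tilde O\big(\sqrt{m\log(1/\varepsilon)}+\log(1/\varepsilon)\big)\big)$.*

The circuit for $\Theta$ has zero-initialized ancillas and may discard arbitrary garbage. The depth affects only the polylogarithmic factor. No closeness between $\Phi$ and the class is assumed.

#### List Decoding

The learner rests on a statement in the spirit of the Goldreich–Levin theorem [GL89].

**Theorem 1.2** (informal version of Theorem 4.1). *For $\gamma\ge1/\mathrm{poly}(n)$, in time $2^{\tilde O(\sqrt m)}$ one can construct circuits for a list $\mathcal F$ of operators with the following property. Every $\mathsf{QAC}^0$ channel $\Theta$ with $\langle\Phi,\Theta\rangle\ge\gamma$ has a dilation close to $\sum_{F\in\mathcal F}F\otimes|z_F\rangle$, for some vectors $|z_F\rangle$.*

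#### Limits of Low-Degree Algorithms

Proposition 6.1 shows that the Pauli coefficients of degree $o(\sqrt n)$ do not determine a hypothesis of near-optimal fidelity, even if they are known exactly. So an algorithm that works by tabulating all coefficients up to some degree cannot improve the exponent $1/2$.

### 1.2 Proof Overview

**Reconstruction from one correlated operator.** Let $T$ be a $\mathsf{QAC}^0$ unitary on $n$ qubits. Let $Y$ be a contraction whose inner product with $T$ is $\alpha$. Averaging $T^\dagger Y$ over conjugation by all Pauli operators leaves $\alpha I$. Since AND has approximate degree $O(\sqrt n)$, a signed combination of Pauli operators of weight $\tilde O(\sqrt n)$ has almost the same effect. Hence

$$\alpha T\approx\sum_{|P|\le\tilde O(\sqrt n)}c_P\,(TPT^\dagger)\,Y\,P .$$

By localization, each $TPT^\dagger$ is extremely close to an operator of degree $\tilde O(\sqrt n)$. So $T$ is near the span of the operators $QYP$ with $P$ and $Q$ of that weight. This span does not depend on $T$, and $Y$ need not have any structure. Section 3 extends the argument to channels and replaces $n$ by $m$.

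**Finding a correlated operator.** The unknown channel is itself correlated with every circuit of interest, but we have no circuit for it. We build a substitute along a binary tree on the output qubits. At each node, the products of the two children's lists approximately span every relevant circuit. Boosting then gives a single explicit contraction that these products cannot distinguish from the unknown channel. That contraction is correlated with all relevant circuits at once, so reconstruction turns it into a new list. In this way the list size and the error are reset at each level. Only the circuit size grows, by a factor $2^{\tilde O(\sqrt m)}$ per level.

**From a list to a channel.** We optimize over the Gram matrix of the vectors $|z_F\rangle$, which is a convex problem of subexponential dimension. Singular value transformation rounds the solution to an isometry.

**Sources of the ideas.** Conjugated swaps come from the sewing method of [HLB+24]. The polynomial for AND is from [BCWZ99]. Such polynomials were applied to many-body states and shallow circuits in [KAAV17, AM23], and [Ope26] controls their growth by a tail bound, as we do. Merging and compressing spanning sets on a tree is modelled on the ground-state algorithm of [ALVV17], where the Hamiltonian is known and one-dimensional. The boosting step is an operator version of the regularity lemma of [TTV09]. The reconstruction theorem, and its use with boosting to compress a list, are to our knowledge new.

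### 1.3 Summary and Future Work

Agnostic learning of $\mathsf{QAC}^0$ in subexponential time needs no restriction on the number of outputs. Three questions remain open.

1. Is quasi-polynomial time possible? Proposition 6.1 concerns only low-degree algorithms.
2. Can the hypothesis be shallow? Ours is improper and has subexponential size.
3. Can the comparison circuits use arbitrary entangled ancilla states, as in the few-output result of [DOY25]? We handle this when they implement unitaries (Corollary 5.2), but not for general channels.

**Organization.** Section 2 fixes notation and states the results we cite. Sections 3, 4 and 5 prove reconstruction, list decoding and agnostic learning. Section 6 treats low-degree algorithms. Three routine proofs are in Appendix A.

## 2 Preliminaries

We write $\tau$ for the normalized trace and $\tau_B$ for the normalized partial trace over a register $B$. The spectral norm is $\|W\|$, and $W$ is a *contraction* if $\|W\|\le1$. For a possibly rectangular $W$, put $\|W\|_p=\tau\big((W^\dagger W)^{p/2}\big)^{1/p}$. We use the standard inequalities

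$$\|W^\dagger W'\|_1\le\|W\|_2\|W'\|_2,\qquad \|FWF'\|_p\le\|F\|\,\|W\|_p\,\|F'\|,\qquad \|\tau_B(W)\|_1\le\|W\|_1\le\|W\|_2 .$$

Register $A$ has $n\ge1$ qubits and register $B$ has $m\ge1$ qubits. Set $\nu=n+m$ and $L=\lceil\ln(4\nu)\rceil\ge3$.

### 2.1 Pauli Analysis

The weight $|P|$ of a Pauli operator is its number of non-identity factors. On $AB$ there are at most $(4\nu)^j\le e^{jL}$ Pauli operators of weight at most $j$. An operator $W$ from $AB$ to $ABZ$, for any register $Z$, has an expansion with vector coefficients:

$$W=\sum_QQ\otimes|\widehat W(Q)\rangle,\qquad \|W\|_2^2=\sum_Q\|\widehat W(Q)\|^2 .$$

Restricting the sum by weight defines $W^{\le j}$ and $W^{>j}$. For a function $f$, the map $f(\mathsf N)$ multiplies the coefficient of $Q$ by $f(|Q|)$. For $\lambda\in[0,1]$, the map $\lambda^{\mathsf N}$ is depolarizing noise. It is an average of conjugations by a random Pauli operator with independent factors.

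### 2.2 Channels and Correlation

An $n\to m$ channel $\Phi$ has Choi matrix $\mathcal J(\Phi)=\sum_{x,y}|x\rangle\langle y|\otimes\Phi(|x\rangle\langle y|)$ and Choi state $\rho(\Phi)=2^{-n}\mathcal J(\Phi)$. The learner receives copies of $\rho(\Phi)$. We define $\langle\Phi,\Psi\rangle=\tau(\mathcal J(\Phi)\mathcal J(\Psi))$. For $m=n$ this equals $\mathrm{Tr}[\rho(\Phi)\rho(\Psi)]$.

For $S\subseteq[m]$, let $\mathcal P_S$ be the set of Pauli operators supported in $S$. The operator $\mathrm{SW}_S=2^{-|S|}\sum_{P\in\mathcal P_S}P\otimes P$ swaps the outputs in $S$ with the corresponding qubits of $B$. With $\Phi^*$ denoting the dual map, define on $AB$

$$X_S(\Phi)=(\Phi^*\otimes\mathrm{id})(\mathrm{SW}_S)=2^{-|S|}\sum_{P\in\mathcal P_S}\Phi^*(P)\otimes P .\tag{1}$$

This is a Hermitian contraction, because $\Phi^*$ is unital and completely positive. We omit the subscript when $S=[m]$.

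**Lemma 2.1.** *For channels $\Phi,\Psi$ and every $S\subseteq[m]$,*

$$\tau\big(X_S(\Phi)X_S(\Psi)\big)\ \ge\ \tau\big(X(\Phi)X(\Psi)\big)=\langle\Phi,\Psi\rangle\ \ge\ 0 .$$

*Proof.* The equality follows from $\mathcal J(\Phi)=2^{-m}\sum_P\Phi^*(P)^T\otimes P$. Let $\bar\Psi$ be the channel whose Kraus operators are the complex conjugates of those of $\Psi$. Let $\omega$ be the result of applying $\bar\Psi\otimes\Phi$ to $n$ Bell pairs. Then

$$\tau\big(X_S(\Phi)X_S(\Psi)\big)=4^{-|S|}\sum_{P\in\mathcal P_S}\tau\big(\Psi^*(P)\Phi^*(P)\big)=\mathrm{Tr}\Big[\omega\cdot4^{-|S|}\sum_{P\in\mathcal P_S}P^T\otimes P\Big].$$

The right side is the probability that all output pairs indexed by $S$ are found in the Bell state. It can only decrease as $S$ grows. ∎

### 2.3 Quantum Circuits

A QAC circuit of depth $d$ has $d$ layers of CZ gates on disjoint sets of qubits. Arbitrary single-qubit gates may appear before and after each layer. Fix $d\ge1$ and $s\ge\nu$. Let $\mathscr C$ be the class of channels

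$$\Theta(\rho)=\mathrm{Tr}_{\text{non-outputs}}\big[U(\rho\otimes|0\rangle\langle0|_Z)U^\dagger\big],$$

where $U$ has depth at most $d$, at most $s$ CZ gates, and $m$ designated output qubits. The ancilla register $Z$ may have any size.

We use one property of these circuits. In the following statement, a *site* is a circuit qubit, possibly joined with an idle reference qubit.

**Theorem 2.2** (Localization [Jer26, Theorem 1.4], strengthening [Ope26]). *For every $d\ge1$ there is $c_d>0$ such that the following holds, with $q_d=5\cdot2^d-9$. Let $U$ have depth at most $d$ and at most $s$ CZ gates. Choose projections $\Pi_i^{\rm in}$ and $\Pi_i^{\rm out}$ on each site $i$. Let $\mathsf M_{\ge r}$ be the spectral projection of $\sum_i(I-\Pi_i^{\rm in})$ onto eigenvalues at least $r$. Then, for every integer $r\ge1$,*

$$\Big\|\mathsf M_{\ge r}\,U^\dagger\Big(\bigotimes_i\Pi_i^{\rm out}\Big)U\,\Big(\bigotimes_i\Pi_i^{\rm in}\Big)\Big\|\le\exp\big(-c_d\,r/\ln^{q_d}(2+s)\big).$$

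Throughout the paper,

$$k=\big\lceil c_{2d+3}^{-1}\ln^{q_{2d+3}}(2+5s)\big\rceil .$$

For fixed $d$, we have $k=\mathrm{polylog}(s)$. The next corollary uses the Bell-pair reduction of [GMV26].

**Corollary 2.3.** *Let $T$ be a circuit on $ABZ$ with depth at most $2d+3$ and at most $5s$ CZ gates. Let $\Pi$ be a tensor product of single-qubit projections, with identity factors allowed. For any unit vector $|\psi\rangle$ in $Z$, the operator $W=T^\dagger\Pi T|\psi\rangle$ from $AB$ to $ABZ$ satisfies $\|W^{>j}\|_2\le e^{-j/k}$ for all integers $j\ge0$.*

*Proof.* Put each qubit of $AB$ in a Bell pair with a reference qubit, and let $\Pi_i^{\rm in}$ project onto that pair. On $Z$ take $\Pi_i^{\rm in}=I$. Distinct Pauli operators $Q$ send the Bell pairs to orthogonal states, in which exactly $|Q|$ input tests fail. Apply Theorem 2.2 with $r=j+1$ to the Bell pairs tensored with $|\psi\rangle$. ∎

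### 2.4 Block-Encodings

A *block-encoding* of $W$ is a circuit $\mathcal U$ of one- and two-qubit gates with $W=(I\otimes\langle0^b|)\,\mathcal U\,(I\otimes|0^a\rangle)$. Its *size* counts both gates and qubits. As usual, we ignore the polylogarithmic overhead of finite precision.

**Fact 2.4** (see [GSLW19]). *From block-encodings of size at most $g$, one can efficiently do the following.*

1. *Block-encode, in size $O(g)$, an adjoint, a transpose, a product of two operators, a normalized partial trace, or $\lambda^{\mathsf N}W$ for $\lambda\in[0,1]$.*
2. *Block-encode $\beta^{-1}\sum_{i=1}^rc_iW_i$ in size $\mathrm{poly}(r)\cdot g$, for any $\beta\ge\sum_i|c_i|$.*
3. *Given an efficiently computable odd $\beta$-Lipschitz function $f:[-1,1]\to[-1,1]$, where $\beta\ge1$, apply $f$ to the singular values of $W$. Spectral error $\xi$ costs size $\mathrm{poly}(\beta/\xi)\cdot g$. For Hermitian $W$ this gives $f(W)$, and $f$ may then also be even.*
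4. *Estimate $\mathrm{Tr}[\rho W]$ within $\xi$, with failure probability $\delta$, from $O(\xi^{-2}\log(1/\delta))$ copies of $\rho$. In particular, one can estimate $\tau(W)$.*

Item 3 is singular value transformation applied to a Jackson approximation of $f$. Item 4 is the Hadamard test. All sizes are linear in $g$, which matters for the recursion in Section 4.

The unknown channel is accessed only through item 4 and the identity

$$\tau\big(X_S(\Phi)\,G\big)=\mathrm{Tr}\big[\rho(\Phi\otimes\mathrm{id}_B)\,(G^T\otimes\mathrm{SW}_S)\big].\tag{2}$$

The state $\rho(\Phi\otimes\mathrm{id}_B)$ is one copy of $\rho(\Phi)$ together with $m$ Bell pairs.

## 3 Reconstruction of QAC⁰ Channels

Let $\Theta\in\mathscr C$ be implemented by $U$. For $S\subseteq[m]$, define

$$T_S=U^\dagger\,\mathrm{SW}_S\,U,\qquad V_S=T_S|0\rangle_Z,\qquad K_S=\langle0|_Z\,T_S\,|0\rangle_Z=X_S(\Theta).$$

Thus $T_S$ is a Hermitian unitary on $ABZ$, and $V_S$ is an isometry from $AB$ to $ABZ$. For disjoint $S_1,S_2$ we have $T_{S_1\cup S_2}=T_{S_1}T_{S_2}$, so

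$$K_{S_1\cup S_2}=V_{S_1}^\dagger V_{S_2}.\tag{3}$$

Fix an integer $u\ge1$, which sets the precision. Put $w=\lceil\sqrt{1+m/u}\,\rceil$ and

$$E=2kw^2u,\quad R=36k^2L^4w^2u,\quad t=7kL^3wu,\quad v=8kL^4wu,\quad D=11kv,\quad\Lambda=e^{3DL}.$$

Since $w^2u\ge m+u$, these integers satisfy

$$E\ge m+k(m+u),\qquad v\ge tL+u,\qquad R\ge6E+m+k(6EL+m+v).\tag{4}$$

Also $\ln\Lambda=O\big(k^2L^5(\sqrt{mu}+u)\big)$.

Let $\lambda=1-1/(4E)$ and $\mathcal D=\lambda^{\mathsf N}$. For a contraction $Y$ on $AB$, define

$$\mathcal F(Y)=\big\{\,Q\,\mathcal D^j(Y)\,P\ :\ P,Q\text{ Pauli},\ \ |P|,|Q|\le D,\ \ 0\le j\le D\,\big\}.$$

This is a list of at most $(D+1)e^{2DL}\le\Lambda$ contractions. It does not depend on $\Theta$.

**Theorem 3.1** (Reconstruction). *For every $\Theta\in\mathscr C$, every $S\subseteq[m]$ and every contraction $Y$ on $AB$, there are vectors $|z_F\rangle$ in $Z$ such that*

$$\Big\|\tau(K_SY)\,V_S-\sum_{F\in\mathcal F(Y)}F\otimes|z_F\rangle\Big\|_2\le6e^{-u},\qquad\sum_F\|z_F\|\le e^{2DL}.$$

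### 3.1 Tail Bounds and Filters

**Lemma 3.2.** *For every integer $j\ge0$ and every Pauli operator $P$ on $AB$,*

$$\|K_S^{>j+|S|}\|_2\le2^{|S|}e^{-j/k},\qquad\|(V_SPK_S)^{>j}\|_2\le2^{|P|}e^{-j/k}.$$

*Proof.* A Pauli operator $P$ is a signed sum of $2^{|P|}$ product projections. For a Pauli operator $P'\in\mathcal P_S$ on the outputs, we have $\Theta^*(P')=\langle0|U^\dagger P'U|0\rangle$. Corollary 2.3 therefore gives $\|\Theta^*(P')^{>j}\|_2\le2^{|S|}e^{-j/k}$. The $4^{|S|}$ terms of (1) are orthogonal, which proves the first bound.

A layer of swaps takes three CZ layers. So $T_S$ has depth at most $2d+3$ and at most $2s+3m\le5s$ gates. The second bound follows from Corollary 2.3 and the identity

$$V_SPK_S=T_S^\dagger\,\big(P\otimes|0\rangle\langle0|_Z\big)\,T_S\,|0\rangle_Z .\qquad∎$$

The second bound does not depend on $|S|$, although $V_S$ and $K_S$ separately may have degree of order $|S|$. This cancellation is what makes a degree near $\sqrt m$ possible.

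We also need two filters, constructed in Appendix A.

**Lemma 3.3.** *There is a function $r(x)=\sum_{j=0}^{8v}b_j\lambda^{jx}$ with $\sum_j|b_j|\le e^{9v}$ and $0\le r(x)\le1$ for $x\ge0$. It satisfies $r(x)\ge1-e^{-v}$ for $0\le x\le E$, and $r(x)\le e^{-v}$ for $x\ge6E$.*

**Lemma 3.4.** *There is a polynomial $q$ with $q(0)=1$ and $|q(x)|\le e^{-u}$ for all integers $1\le x\le\min(R,\nu)$. Moreover, there are real numbers $c_P$ such that, for all $M$ on $AB$,*

$$q(\mathsf N)M=\sum_{|P|\le t}c_P\,PMP,\qquad\sum_P|c_P|\le e^{tL}.$$

### 3.2 Proof of the Reconstruction Theorem

Write $K=K_S$ and $V=V_S$. By Lemma 3.2,

$$\|K^{>j+m}\|_2\le e^{m-j/k}\qquad(j\ge0).\tag{5}$$

**Step 1: remove the high-degree part of $Y$.** Let $Y'=r(\mathsf N)Y=\sum_jb_j\mathcal D^j(Y)$. Lemma 3.3 gives

$$\|Y'\|_2\le1,\qquad\|Y'\|\le e^{9v},\qquad\|Y'^{\,>6E}\|_2\le e^{-v}.$$

By (4) and (5), $\|K^{>E}\|_2\le e^{-u}$. Since $r(\mathsf N)$ is self-adjoint,

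$$|\tau(KY')-\tau(KY)|\le\|K-r(\mathsf N)K\|_2\le e^{-v}+e^{-u}\le2e^{-u}.\tag{6}$$

**Step 2: bound the tail of the product.** Let $M=KY'$, so $\|M\|_2\le1$. The term $KY'^{\,>6E}$ has 2-norm at most $e^{-v}$. The operator $Y'^{\,\le6E}$ is a sum of at most $e^{6EL}$ Pauli operators, with coefficients of modulus at most 1. Multiplication by any one of them changes weights by at most $6E$. Therefore (4) and (5) give

$$\|M^{>R}\|_2\le e^{-v}+e^{6EL}\,\|K^{>R-6E}\|_2\le e^{-v}+e^{6EL+m-(R-6E-m)/k}\le2e^{-v}.$$

**Step 3: isolate the identity component.** The map $q(\mathsf N)$ fixes $I$ and multiplies the components of weight $1,\dots,R$ by at most $e^{-u}$ in modulus. It increases no 2-norm by more than a factor $e^{tL}$. Hence

$$\|q(\mathsf N)M-\tau(M)I\|_2\le e^{-u}+2e^{tL-v}\le3e^{-u}.$$

Multiply on the left by the isometry $V$ and use (6). This gives

$$\Big\|\tau(KY)\,V-\sum_{|P|\le t}c_P\,(VPK)\,Y'P\Big\|_2\le5e^{-u}.$$

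**Step 4: truncate.** Replace each $VPK$ by $(VPK)^{\le D}$. By Lemma 3.2, the additional error is at most

$$e^{tL}\cdot2^te^{-D/k}\cdot\|Y'\|\le e^{(v-u)+v-11v+9v}=e^{-u}.$$

The resulting operator is

$$\sum_{|P|\le t}\ \sum_{|Q|\le D}\ \sum_{j\le8v}c_Pb_j\ Q\,\mathcal D^j(Y)\,P\otimes|\widehat{VPK}(Q)\rangle .$$

Since $t\le D$ and $8v\le D$, it has the required form. Each vector $\widehat{VPK}(Q)$ has norm at most 1. So the norms of the coefficient vectors sum to at most $e^{tL+DL+9v}\le e^{2DL}$. ∎

## 4 List Decoding for QAC⁰ Channels

Fix an arbitrary $n\to m$ channel $\Phi$ and parameters $\gamma,\delta\in(0,1/2)$. Call $\Theta\in\mathscr C$ *relevant* if $\langle\Phi,\Theta\rangle\ge\gamma$. We use the parameters of Section 3 with $u=\lceil\ln(192/\gamma^2)\rceil$. In particular, $\nu$ and $1/\gamma$ are at most $\Lambda$.

**Theorem 4.1** (List decoding). *Algorithm 1 uses $\Lambda^{O(\log2m)}\log(1/\delta)$ time and copies of $\rho(\Phi)$. It outputs block-encodings of size $\Lambda^{O(\log2m)}$ for a list $\mathcal F$ of at most $\Lambda$ operators on $AB$. With probability at least $1-\delta$, simultaneously for all relevant $\Theta$, there are vectors $|z_F\rangle$, depending on $\Theta$, with*

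$$\Big\|V_{[m]}-\sum_{F\in\mathcal F}F\otimes|z_F\rangle\Big\|_2\le\frac{\gamma}{16},\qquad\sum_F\|z_F\|\le\Lambda .$$

### 4.1 Simulating the Unknown Channel

The following lemma replaces $X_S(\Phi)$ by an explicit operator that passes a given set of linear tests. The replacement must be a contraction, because the errors it will be paired with are small only in the 1-norm. Least squares would not guarantee this.

**Lemma 4.2.** *Let $\mathcal G$ be a list of Hermitian operators on $AB$ with block-encodings of size at most $g$, and let $\xi\in(0,1)$. With probability at least $1-\delta$, a procedure $\mathrm{Simulate}(S,\mathcal G,\xi)$ outputs a block-encoding of a Hermitian contraction $Y$ such that*

$$\big|\tau\big((X_S(\Phi)-Y)\,G\big)\big|\le\xi\qquad\text{for all }G\in\mathcal G .$$

*The block-encoding has size $\mathrm{poly}(|\mathcal G|,1/\xi)\cdot g$. The time and the number of copies are $\mathrm{poly}(|\mathcal G|,1/\xi,g)\log(1/\delta)$.*

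*Proof.* Write $X=X_S(\Phi)$. Start with $H=0$ and repeat the following steps.

1. Block-encode an operator within $\xi/8$ of $\tanh H$ in spectral norm. Let $Y$ be its Hermitian part.
2. For each $G\in\mathcal G$, compute an estimate $e_G$ of $\tau((X-Y)G)$ with error at most $\xi/8$, using (2).
3. If all $|e_G|\le3\xi/4$, output $Y$. Otherwise choose a $G$ with $|e_G|>3\xi/4$ and add $\mathrm{sgn}(e_G)\,\xi G/2$ to $H$.

If the estimates are accurate, the output has the required property. To bound the number of rounds, consider

$$\mathcal L(H)=\tau(\ln\cosh H)-\tau(XH).$$

Initially $\mathcal L=0$. Since $\ln\cosh x\ge|x|-\ln2$ and $\|X\|\le1$, we always have $\mathcal L\ge-\ln2$.

The gradient of $\mathcal L$ is $\tanh H-X$. A 1-Lipschitz scalar function is 1-Lipschitz in the 2-norm on Hermitian matrices. Since $\|G\|_2\le1$, it follows that

$$\mathcal L(H+\theta G)\le\mathcal L(H)-\theta\,\tau\big((X-\tanh H)G\big)+\theta^2/2 .$$

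At an update, $\tau((X-\tanh H)G)$ has the sign of $e_G$ and modulus at least $\xi/2$. So $\mathcal L$ drops by at least $\xi^2/8$, and there are at most $6/\xi^2$ updates.

Thus $H$ is always a linear combination of $\mathcal G$ whose coefficients have total modulus at most $\beta=3/\xi$. Apply Fact 2.4 to $H/\beta$ and $f(x)=\tanh(\beta x)$ to get the size bound. A union bound over the estimates gives the success probability. ∎

### 4.2 The Algorithm and Its Analysis

> **Algorithm 1: List-Decoding$(\Phi,\gamma,\delta)$**
>
> 1. Arrange $[m]$ as the leaves of a balanced binary tree. Identify each node with the set of leaves below it. Set $\xi=\gamma/(16\Lambda^2)$.
> 2. Process the nodes $S$ from the leaves upward.
>    - If $S$ is a leaf, let $\mathcal G_S$ consist of the Pauli operators on $AB$ of weight at most $D$.
>    - If $S$ has children $S_1,S_2$, let $\mathcal G_S$ consist of $(F^\dagger F'+F'^\dagger F)/2$ and $(F^\dagger F'-F'^\dagger F)/(2i)$, for all $F\in\mathcal F(Y_{S_1})$ and $F'\in\mathcal F(Y_{S_2})$.
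>    - Set $Y_S=\mathrm{Simulate}(S,\mathcal G_S,\xi)$, with failure probability $\delta/(2m)$.
> 3. Output $\mathcal F=\mathcal F(Y_{[m]})$.

*Proof of Theorem 4.1.* Suppose that all calls to Simulate succeed. This event has probability at least $1-\delta$ and does not refer to any $\Theta$. Fix a relevant $\Theta$. We prove by induction that every node satisfies

$$\tau(K_SY_S)\ge\gamma/2 .\tag{7}$$

First we record what (7) implies. Apply Theorem 3.1 to $Y_S$ and divide by $\tau(K_SY_S)$. This gives an operator $\tilde V_S=\sum_{F\in\mathcal F(Y_S)}F\otimes|z^S_F\rangle$ with

$$\|V_S-\tilde V_S\|_2\le\frac{12e^{-u}}{\gamma}\le\frac\gamma{16},\qquad\sum_F\|z_F^S\|\le\frac{2e^{2DL}}{\gamma}\le\Lambda .\tag{8}$$

At the root, (8) is the assertion of the theorem.

Now let $S$ be a node whose children, if it has any, satisfy (7). We claim that there is a real combination $\tilde K=\sum_{G\in\mathcal G_S}a_GG$ with

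$$\|K_S-\tilde K\|_1\le3\gamma/16,\qquad\sum_G|a_G|\le2\Lambda^2 .\tag{9}$$

At a leaf, take $\tilde K=K_S^{\le D}$. By Lemma 3.2, the error is at most $2e^{-(D-1)/k}\le e^{-u}$. The coefficients have total modulus at most $e^{DL}$.

At an internal node, (3) and (8) give

$$\|K_S-\tilde V_{S_1}^\dagger\tilde V_{S_2}\|_1\le\frac\gamma{16}+\Big(1+\frac\gamma{16}\Big)\frac\gamma{16}\le\frac{3\gamma}{16}.$$

Moreover,

$$\tilde V_{S_1}^\dagger\tilde V_{S_2}=\sum_{F,F'}\langle z_F^{S_1}|z_{F'}^{S_2}\rangle\,F^\dagger F',$$

and these coefficients have total modulus at most $\Lambda^2$. Let $\tilde K$ be the Hermitian part of this operator. Since $K_S$ is Hermitian, the error does not increase. Separating the real and imaginary parts of the coefficients proves (9).

By (9) and Lemma 4.2,

$$\big|\tau\big(K_S(X_S(\Phi)-Y_S)\big)\big|\le\|K_S-\tilde K\|_1\,\|X_S(\Phi)-Y_S\|+2\Lambda^2\xi\le\frac{3\gamma}8+\frac\gamma8 .$$

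Lemma 2.1 gives $\tau(K_SX_S(\Phi))\ge\langle\Phi,\Theta\rangle\ge\gamma$. This proves (7) and completes the induction.

It remains to bound the cost. Suppose that $Y_{S_1}$ and $Y_{S_2}$ have block-encodings of size at most $g$. The at most $2\Lambda^2$ elements of $\mathcal G_S$ then have size $O(g)$. By Lemma 4.2, $Y_S$ has size $\Lambda^{O(1)}g$. Leaves have size $\Lambda^{O(1)}$, and the tree has height $\lceil\log_2m\rceil$. The stated bounds follow. ∎

Each $Y_S$ is by definition the operator that its circuit encodes. The errors made in approximating $\tanh$ therefore do not accumulate along the tree.

## 5 Agnostic Learning for QAC⁰ Channels

**Theorem 5.1.** *Fix $d$, and let $\varepsilon,\delta\in(0,1/2)$. Given copies of the Choi state of any $n\to m$ channel $\Phi$, Algorithm 2 with parameter $\kappa\in\{0,1\}$ outputs a classical description of a circuit for a channel $\Psi_\kappa$. With probability at least $1-\delta$, every $\Theta\in\mathscr C$ satisfies*

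$$\begin{aligned}\langle\Phi,\Psi_0\rangle&\ge\langle\Phi,\Theta\rangle-\varepsilon&&\text{if }\kappa=0,\\ \|\mathcal J(\Phi)-\mathcal J(\Psi_1)\|_2&\le\|\mathcal J(\Phi)-\mathcal J(\Theta)\|_2+\varepsilon&&\text{if }\kappa=1.\end{aligned}$$

*The time, the number of copies and the size of the circuit are at most*

$$\exp\Big(O\Big(k^2L^6\big(\sqrt{m\log(1/\varepsilon)}+\log(1/\varepsilon)\big)\Big)\Big)\cdot\log(1/\delta),$$

*where $k^2L^6=\mathrm{polylog}(s)$.*

Let $\mathrm F(\Phi,\Psi)$ denote the squared Uhlmann fidelity of the Choi states.

**Corollary 5.2** (Unitaries). *Let $m=n$, $s=\mathrm{poly}(n)$ and $\varepsilon\ge2^{-n}$. In time $2^{\tilde O(\sqrt{n\log(1/\varepsilon)})}\log(1/\delta)$ one can find, with probability at least $1-\delta$, a circuit for a channel $\Psi$ such that*

$$\mathrm F(\Phi,\Psi)\ge\mathrm F(\Phi,\Theta)-\varepsilon$$

*for every unitary channel $\Theta$ implemented in depth $d$ with $s$ CZ gates. The ancillas of $\Theta$ may start in an arbitrary state.*

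### 5.1 The Convex Program

For an operator $W$ from $AB$ to $ABZ$, define the completely positive map

$$\Psi_W(\rho)=\mathrm{Tr}_{AZ}\big[W(\rho\otimes I_B/2^m)W^\dagger\big].$$

If $W$ is an isometry, then $\Psi_W$ is an $n\to m$ channel. The choice $W=I$ gives the completely depolarizing channel. The choice $W=V_{[m]}$ gives $\Theta$: the swap moves the output into $B$, and the final $U^\dagger$ acts only on discarded qubits.

Let $B'$ be a copy of $B$. Formula (1) for $\Psi_W$ gives the operator

$$X_W=\tau_B\big(W^\dagger\,\mathrm{SW}_{BB'}\,W\big)$$

on $AB'$, which we identify with $AB$. Let $\phi(x)=x^2$ for $|x|\le1$ and $\phi(x)=2|x|-1$ otherwise. Define

$$\mathrm{loss}(W)=\kappa\,\tau\big(\phi(X_W)\big)-2\,\tau\big(X(\Phi)X_W\big),\qquad\mathrm{def}(W)=\|W^\dagger W-I\|_1 .$$

If $W$ is an isometry, then $X_W$ is a contraction, and Lemma 2.1 gives

$$\mathrm{loss}(W)=\begin{cases}-2\langle\Phi,\Psi_W\rangle&\text{if }\kappa=0,\\ \|\mathcal J(\Phi)-\mathcal J(\Psi_W)\|_2^2-\|\mathcal J(\Phi)\|_2^2&\text{if }\kappa=1.\end{cases}\tag{10}$$

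Now let $W=\sum_{F\in\mathcal F}F\otimes|z_F\rangle$, with Gram matrix $\Gamma_{FF'}=\langle z_F|z_{F'}\rangle$. Then

$$W^\dagger W=\sum_{F,F'}\Gamma_{FF'}F^\dagger F',\qquad X_W=\sum_{F,F'}\Gamma_{FF'}\,\tau_B\big(F^\dagger\,\mathrm{SW}_{BB'}F'\big).\tag{11}$$

These formulas are linear in $\Gamma$ and make sense for every Hermitian $\Gamma$. Since $\phi$ is convex, both loss and def are convex functions of $\Gamma$.

> **Algorithm 2: Agnostic-Learning$(\Phi,\kappa,\varepsilon,\delta)$**
>
> 1. Set $\mu=39/\varepsilon^2$ and $\gamma=\mu^{-2}$. Run Algorithm 1 with failure probability $\delta/2$, and add $I$ to the list $\mathcal F$.
> 2. Minimize $f(\Gamma)=\mathrm{loss}+\mu\cdot\mathrm{def}$ over $\{\Gamma\succeq0:\mathrm{Tr}\,\Gamma\le\Lambda^2\}$, to additive error $\mu\gamma$ and with failure probability $\delta/2$.
> 3. Factor $\Gamma$ as a Gram matrix to obtain $W$. Let $W^\circ$ be $W$ with each singular value $\sigma$ replaced by $\min(\sigma,1)$.
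> 4. Build a block-encoding $\mathcal U$ of an operator within $\gamma/3$ of $W^\circ$ in spectral norm. Output the circuit for $\Psi_{W^\star}$, where $W^\star=\mathcal U(I\otimes|0^a\rangle)$.

The operator $W^\star$ is an isometry. The ancillas of $\mathcal U$ are discarded, so the output involves no postselection.

### 5.2 Analysis of the Learning Algorithm

**Lemma 5.3.** *If $\|W\|_2+\|W'\|_2\le3$, then*

$$|\mathrm{def}(W)-\mathrm{def}(W')|\le3\|W-W'\|_2,\qquad|\mathrm{loss}(W)-\mathrm{loss}(W')|\le12\|W-W'\|_2 .$$

*Proof.* By Hölder's inequality, both $\|W^\dagger W-W'^\dagger W'\|_1$ and $\|X_W-X_{W'}\|_1$ are at most $3\|W-W'\|_2$. As a function of $X_W$, the loss has gradient $\kappa\phi'(X_W)-2X(\Phi)$. This has spectral norm at most 4, so the loss is 4-Lipschitz in $\|X_W\|_1$-distance. ∎

**Lemma 5.4.** *If $\mathrm{def}(W)\le1$, then $\|W^\star-W\otimes|0^b\rangle\|_2^2\le\mathrm{def}(W)+\gamma$.*

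*Proof.* Let $W'=(I\otimes\langle0^b|)W^\star$ be the encoded operator. The left side equals $1+\|W\|_2^2-2\,\mathrm{Re}\,\tau(W^\dagger W')$. Since $\|W\|_2\le\sqrt2$, replacing $W'$ by $W^\circ$ changes this by at most $\gamma$. The result is the average of $1+\sigma^2-2\sigma\min(\sigma,1)$ over the singular values $\sigma$ of $W$. That expression equals $1-\sigma^2$ for $\sigma\le1$, and $(\sigma-1)^2$ otherwise. In both cases it is at most $|\sigma^2-1|$, whose average is $\mathrm{def}(W)$. ∎

The next fact is standard, and Appendix A recalls its proof.

**Fact 5.5.** *Let $f:\mathbb R^r\to\mathbb R$ be convex and $\beta$-Lipschitz. Let $\mathcal K$ be a closed convex subset of the ball of radius $\beta$, with efficient Euclidean projection. Then $f$ can be minimized over $\mathcal K$ to error $\xi$, with probability $1-\delta$, in $\mathrm{poly}(r,\beta,1/\xi)\log(1/\delta)$ steps. It suffices to evaluate $f$ to accuracy $1/\mathrm{poly}(r,\beta,1/\xi)$ at points within distance 1 of $\mathcal K$.*

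*Proof of Theorem 5.1.* **Running time.** The dimension, the radius and the Lipschitz constant of the convex program are $\Lambda^{O(1)}$. By (11) and Fact 2.4, we can block-encode $X_W$ and $W^\dagger W-I$ after scaling them down by $\Lambda^{O(1)}$. The functions $|x|$ and $\phi(x)$ are even and Lipschitz. So Fact 2.4 and (2) let us evaluate $f$ to any accuracy $\Lambda^{-O(1)}$, and Fact 5.5 carries out step 2.

The vectors in step 3 have dimension $|\mathcal F|$, so $W/\beta$ can be block-encoded for some $\beta=\Lambda^{O(1)}$. Step 4 applies the odd function $\mathrm{sgn}(x)\min(\beta|x|,1)$ to it. The total cost is $\Lambda^{O(\log2m)}\log(1/\delta)$ with $u=O(\log(1/\varepsilon))$, as claimed.

**The value of the program.** The point $W=I$ is feasible and has $f=(\kappa-2)4^{-m}\le0$. Fix $\Theta\in\mathscr C$ and write $\ell=\mathrm{loss}(V_{[m]})$.

If $\Theta$ is not relevant, then $\ell\ge-2\gamma$, so $\min f\le\ell+2\gamma$. If $\Theta$ is relevant, Theorem 4.1 gives a feasible point within $\gamma/16$ of $V_{[m]}$. By Lemma 5.3, its value is at most $\ell+(12+3\mu)\gamma/16$. In both cases $\min f\le\ell+\mu\gamma$.

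Let $W$ be the solution found, and put $\zeta=\mathrm{def}(W)$. We have shown that

$$\mathrm{loss}(W)+\mu\zeta\le\min\{\mu\gamma,\ \ell+2\mu\gamma\}.\tag{12}$$

**Rounding.** We have $\mathrm{loss}(W)\ge-2\|X_W\|_1\ge-2\|W\|_2^2\ge-2(1+\zeta)$. With (12), this gives $(\mu-2)\zeta\le3$, so $\zeta\le1$. Lemmas 5.3 and 5.4, the inequality $12\sqrt x\le\mu x+36/\mu$, and (12) now give

$$\begin{aligned}\mathrm{loss}(W^\star)&\le\mathrm{loss}(W)+12\sqrt{\zeta+\gamma}\\&\le\mathrm{loss}(W)+\mu\zeta+\mu\gamma+36/\mu\\&\le\ell+3\mu\gamma+36/\mu\ =\ \ell+\varepsilon^2 .\end{aligned}$$

Both guarantees follow from (10). ∎

*Proof of Corollary 5.2.* For $m=n$ we have $\mathrm F(\Phi,\Psi)\ge\mathrm{Tr}[\rho(\Phi)\rho(\Psi)]=\langle\Phi,\Psi\rangle$, with equality when $\Psi$ is unitary. So Theorem 5.1 with $\kappa=0$ proves the claim for zero-initialized ancillas.

Now let a unitary channel $\Theta$ use an ancilla state $|\psi\rangle$, purified if necessary. Put $V_S=T_S|\psi\rangle$ and $K_S=\langle\psi|T_S|\psi\rangle=X_S(\Theta)$. Since $\Theta$ is unitary, so is $K_S$. This forces $V_S=K_S\otimes|\psi\rangle$, and hence

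$$V_SPK_S=T_S^\dagger(P\otimes I_Z)T_S|\psi\rangle .$$

Corollary 2.3 allows any $|\psi\rangle$, so Lemma 3.2 still holds. The identities (3) and $\Psi_{V_{[m]}}=\Theta$ are unchanged. The proofs use no other property of $\Theta$. ∎

## 6 Limits of Low-Degree Algorithms

Our algorithm estimates observables of high Pauli degree, and it chooses them adaptively. We record what can be done from low-degree data alone.

**Proposition 6.1.** *Let $m=n$.*

1. *Every matrix $M$ of Pauli degree at most $n$ satisfies $\|\mathcal J(\mathrm{id})-M\|_2^2\ge1-e^{-n/8}$.*
2. *For some absolute $c>0$ and all large $n$, there are channels $\Phi_0,\Phi_1$ whose Choi matrices agree on all Pauli coefficients of degree at most $c\sqrt n$. Each has correlation at least $0.45$ with some Pauli unitary. No channel has correlation above $0.3$ with both.*

*Proof.* We have $\mathcal J(\mathrm{id})=2^{-n}\sum_PP^T\otimes P$. Its squared 2-norm up to degree $n$ is $\Pr[\mathrm{Bin}(n,3/4)\le n/2]\le e^{-n/8}$. This proves the first part.

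Approximating the indicator of $0^n$ within $0.45$ requires degree $\Omega(\sqrt n)$ [NS94]. By linear programming duality, there are distributions $p,p'$ on $\{0,1\}^n$ that have equal marginals on every set of at most $c\sqrt n$ coordinates and satisfy $p(0^n)-p'(0^n)\ge0.9$. Under either distribution, each coordinate is 1 with probability at most $0.1$. Also $p'(0^n)\le0.1$. Hence $p'(x)\le0.1$ for every $x$.

Let $\bar x$ be the complement of $x$. Let $\Phi_0$ flip the qubits indicated by $x$ with probability $(p(x)+p'(\bar x))/2$. Let $\Phi_1$ do so with probability $(p'(x)+p(\bar x))/2$. The two distributions have the same small marginals, so the two Choi matrices have the same low-degree coefficients. The channel $\Phi_0$ has correlation at least $0.45$ with the identity, and $\Phi_1$ has correlation at least $0.45$ with the flip of all qubits.

The average of the two Choi states is diagonal in the Bell basis, with eigenvalues at most $(1+0.2)/4=0.3$. So $\langle\Phi_0,\Psi\rangle+\langle\Phi_1,\Psi\rangle\le0.6$ for every channel $\Psi$. ∎

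## References

- [ADOY25] A. Anshu, Y. Dong, F. Ou, P. Yao. On the computational power of QAC⁰ with barely superlinear ancillae. STOC 2025.
- [ALVV17] I. Arad, Z. Landau, U. Vazirani, T. Vidick. Rigorous RG algorithms and area laws for low energy eigenstates in 1D. *Commun. Math. Phys.*, 2017.
- [AM23] A. Anshu, T. Metger. Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations. *Quantum*, 2023.
- [BCWZ99] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS 1999.
- [DJJ+26] A. Dutt, D. Jacobs, J. Jeang, S. Mehraban, V. Podolskii. Learning Clifford-structured quantum unitaries and Hamiltonians. arXiv:2608.09912.
- [DOY25] Y. Dong, F. Ou, P. Yao. Linear-size QAC⁰ channels: learning, testing and hardness. arXiv:2510.00593.
- [GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.
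- [GMV26] D. Grier, J. Morris, F. Vasconcelos. How OpenAI proved Parity ∉ QAC⁰ and the state of quantum circuit complexity. arXiv:2612.13040.
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
- [HLB+24] H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau, J. McClean. Learning shallow quantum circuits. arXiv:2401.10095.
- [Jer26] F. G. Jeronimo. An exponential lower bound for parity in QAC⁰. arXiv:2612.35356.
- [KAAV17] T. Kuwahara, I. Arad, L. Amico, V. Vedral. Local reversibility and entanglement structure of many-body ground states. *Quantum Sci. Technol.*, 2017.
- [LMN93] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.
- [Moo99] C. Moore. Quantum circuits: fanout, parity, and counting. Preprint, 1999.
- [NPVY24] S. Nadimpalli, N. Parham, F. Vasconcelos, H. Yuen. On the Pauli spectrum of QAC⁰. arXiv:2311.09631.
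- [NS94] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- [Ope26] OpenAI. Product-projection localization and the QAC⁰ parity lower bound. Preprint, github.com/openai/math, 2026.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- [VH25] F. Vasconcelos, H.-Y. Huang. Learning shallow quantum circuits with many-qubit gates. arXiv:2410.16693.
- [WLKD25] C. Wadhwa, L. Lewis, E. Kashefi, M. Doosti. Agnostic process tomography. arXiv:2410.11957.

## A Proofs

*Proof of Lemma 3.3.* Let $r(x)=\Pr[\mathrm{Bin}(8v,\lambda^x)\ge4v]$. This is a polynomial of degree at most $8v$ in $\lambda^x$. Its coefficients have total modulus at most $\sum_i\binom{8v}i2^{8v-i}=3^{8v}\le e^{9v}$.

For $x\le E$ we have $\lambda^x\ge3/4$. For $x\ge6E$ we have $\lambda^x\le e^{-3/2}<1/4$. In each case, Hoeffding's inequality bounds the probability of falling on the other side of $4v$ by $\exp(-2\cdot8v/16)=e^{-v}$. ∎

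*Proof of Lemma 3.4.* Let $h=L\sqrt{Ru}=6kL^3wu$, and let $C_h$ be the Chebyshev polynomial of degree $h$. Put

$$q(x)=\prod_{j=1}^u\Big(1-\frac xj\Big)\cdot\frac{C_h\big(\frac{R+u-2x}{R-u}\big)}{C_h\big(\frac{R+u}{R-u}\big)} .$$

Then $q(0)=1$, the degree is $u+h\le t$, and $q$ vanishes at $1,\dots,u$. The denominator is at least

$$\frac12\Big(\frac{1+\sqrt{u/R}}{1-\sqrt{u/R}}\Big)^h\ge\frac12e^{2h\sqrt{u/R}}=\frac12e^{2Lu}.$$

For $u\le x\le\min(R,\nu)$, the Chebyshev factor in the numerator has modulus at most 1. So $|q(x)|\le2\nu^ue^{-2Lu}\le e^{-u}$.

All roots $x_i$ of $q$ are real and at least 1, and $q(\mathsf N)=\prod_i(1-\mathsf N/x_i)$. Checking on Pauli operators shows that

$$\mathsf NM=\frac14\sum_{|P|=1}(M-PMP).$$

So each factor $1-\mathsf N/x_i$ is a real combination of conjugations by Pauli operators of weight at most 1. Its coefficients have total modulus at most $1+3\nu/2\le e^L$. Multiplying out the at most $t$ factors proves the lemma. ∎

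*Proof of Fact 5.5.* Let $f_a(x)$ be the average of $f$ over the cube $x+[-a,a]^r$. This function is convex, differentiable and $\beta$-Lipschitz, and it differs from $f$ by at most $\beta a\sqrt r$. Each partial derivative of $f_a$ is the difference between the averages of $f$ over two opposite faces, divided by $2a$. Random sampling therefore estimates the gradient to any inverse-polynomial Euclidean error $\xi'$.

After $N$ steps of projected gradient descent with these estimates, the average iterate minimizes $f_a$ over $\mathcal K$ within $O(\beta^2/\sqrt N+\beta\xi')$. Choose $a$, $\xi'$ and $1/N$ to be sufficiently small inverse polynomials. ∎
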